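\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\jstar}{j^{\ast}}
\newcommand{\divf}[2]{D_f(#1\,\|\,#2)}
\newcommand{\up}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
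\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{Var}

\title{The Sample Complexity of Selecting a Tuple\\ with a Prescribed Joint Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner holds $n$ independent draws from $\mu$ and must select $k$ of them whose joint law is close in total variation to a target $\nu$ on $k$-tuples. For $k=1$, Block and Polyanskiy showed that the minimax error under the constraint $\divf{\nu}{\mu}\le D$ is $\widetilde\Theta(D/f'(n))$. We extend their theorem to every $k$ and to arbitrary bounds $D_1,\dots,D_k$ on the divergences of the marginals of each order. The ratio $D/f'(n)$ is replaced by the value of an explicit linear program in $k$ variables. Our upper and lower bounds match up to logarithmic terms, with constants independent of $k$. As one consequence, if any $r-1$ coordinates of the target are independent with law $\mu$, then the cost per output is essentially the $r$-th root of the one-point sample complexity. As another, a target whose $i$-dimensional marginals have R\'enyi divergence $O(i)$ costs polynomially many samples in $k$, where the one-point theorem gives an exponential bound. We also determine the sample complexity of every individual target up to logarithmic terms.
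\end{abstract}

\section{Introduction}

We begin with a basic sampling task. A learner sees independent $X_1,\dots,X_n\sim\mu$ and has to return one of them, so that the returned point is $\epsilon$-close in total variation to a target $\nu$. \citet{BP} determined the cost of this task under an $f$-divergence constraint $\divf{\nu}{\mu}\le D$. They showed that
\begin{equation}\label{eq:bp}
 \frac{2}{1-\epsilon}\log\Big(\frac2\epsilon\Big)\,(f')^{-1}\Big(\frac{4D}{\epsilon}\Big)\vee 2
\end{equation}
samples suffice. They also showed that $\frac12(f')^{-1}(D/2\epsilon)$ samples are needed in the worst case, provided $\epsilon\le1/4$ and $D>2f(1/2)$. Later work has sharpened the constants and removed the need for normalization and tuning \citep{FW,BS,SPJ}. In each of these results the output is a single point.

Often the object to be simulated is a tuple, such as a sequence of dependent contexts or the coordinates of a posterior sample under a product prior. The one-point theorem applies here if we cut the sample into blocks of length $k$ and select one block. This costs $k$ times \eqref{eq:bp}, with $D$ the divergence of the whole tuple, which is typically exponential in $k$. It also inspects only $n/k$ of the roughly $n^k$ tuples that the sample contains. We therefore ask:
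\begin{quotation}
\noindent\textit{How large must a sample from $\mu$ be before $k$ of its points can be selected so that their joint law is within $\epsilon$ of a given law on $k$-tuples?}
\end{quotation}

The $n^k$ candidates overlap heavily, so they are worth far less than $n^k$ independent proposals. Their worth depends on the marginals of $\nu$ of every order. Accordingly, we allow a separate bound $D_i$ on the divergence of the $i$-dimensional marginals. Write $\phi(t)=f(t)/t$. We show that the minimax error with $n=kK$ samples is, up to constants and logarithmic changes in $K$,
\begin{equation}\label{eq:informal}
 \max\Big\{\sum_{j=1}^k p_j \;:\; p\ge0,\quad \sum_{j=1}^k p_j\le 1,\quad
 \sum_{j\le i}\frac{\binom ij}{\binom kj}\,\phi(K^j)\,p_j\le D_i\ \text{ for all } i\le k\Big\}.
\end{equation}
Here $p_j$ stands for the probability that the target demands a configuration of $j$ points too rare to appear in the sample. The $i$-th constraint records how much of that demand is visible to $i$ random coordinates. For $k=1$ the program gives $\min\{1,D/\phi(n)\}$, which is the rate of Block and Polyanskiy.

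Our results are as follows.
\begin{itemize}
\item Theorems \ref{thm:upper} and \ref{thm:lower} show that \eqref{eq:informal} governs the minimax error for every superlinear $f$, every $k$ and every choice of $D_1,\dots,D_k$. Neither theorem imposes a further growth condition on $f$.
\item Theorem \ref{thm:pair} gives two-sided bounds for each individual pair $(\nu,\mu)$, on an arbitrary measurable space. They are stated through a $k$-point version of the $\cE_\gamma$ divergence.
\item Section \ref{sec:rates} derives the $r$-th root law, a R\'enyi rate that is tight up to constants, and the exact leading constant for KL divergence.
\end{itemize}
The closest earlier work on selecting several points is \citet{LYV}, which relates simulation to covering and finds error exponents for pairs. Our covering estimate adapts the minimal-fragment argument of \citet{PP}. Appendix \ref{app:related} describes these and our other debts.

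\paragraph{Notation} We write $[n]_j$ for the set of ordered $j$-tuples of distinct elements of $[n]$, and $x_a=(x_{a_1},\dots,x_{a_j})$ for $a\in[n]_j$. Products of $\mu$ are written $\mu^j$ or $\mu^I$. For a measure $\sigma$ on $\cX^k$ and $I\subset[k]$, the marginal on $I$ is $\sigma_I$. For a function $u$ on $\cX^k$, the function $u_I$ is obtained by integrating out the coordinates outside $I$ against $\mu$. We put $\ell(j)=\lfloor\log_2j\rfloor$ and $L=\ell(k)$. Other logarithms are natural. The constants in $\lesssim$ and $\asymp$ are universal unless a subscript shows otherwise.

\section{Problem Setup and Notation}\label{sec:setup}

Throughout, $\mu$ is a probability measure on a measurable space $\cX$, and $\nu$ is a probability measure on $\cX^k$. The function $f:[0,\infty)\to[0,\infty]$ is convex, is finite on $(0,\infty)$, vanishes at $1$, and satisfies $f(t)/t\to\infty$. We set $\divf{P}{Q}=\int f(dP/dQ)\,dQ$ if $P\ll Q$, and $\divf PQ=\infty$ otherwise. Without superlinear growth the sampling task is already impossible for $k=1$ \citep{BP}. Define
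\[
 \phi(t)=\frac{f(t)}{t}\quad (t\ge1),\qquad \phi(t)=0\quad(0\le t\le 1).
\]
Then $\phi$ is continuous and nondecreasing, and it is strictly increasing wherever it is positive. The map $t\mapsto t\phi(t)$ is convex. For $t\ge2$ we have $\frac12f'(t/2)\le\phi(t)\le f'(t)$, so $\phi$ plays the role of $f'$ in \eqref{eq:bp}.

\begin{definition}
A \emph{profile} is a vector $\bD=(D_1,\dots,D_k)\in[0,\infty]^k$ with $D_k<\infty$. The class $\cP(f,\bD)$ consists of all pairs $(\nu,\mu)$, on all spaces, such that
\[
 \divf{\nu_I}{\mu^I}\le D_{|I|}\qquad\text{for every nonempty } I\subset[k].
\]
\end{definition}

\begin{example}[Limited Independence]\label{ex:limited}
Fix $r\in[k]$ and $0<D<\infty$. Let $D_i=0$ for $i<r$ and $D_i=D$ for $i\ge r$, and suppose that $f(t)>0$ for $t>1$. The constraints say that $\divf{\nu}{\mu^k}\le D$ and that any $r-1$ coordinates are independent with law $\mu$. For $r=2$ the targets are couplings of $k$ copies of $\mu$.
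\end{example}

\begin{example}[Linear R\'enyi Growth]\label{ex:renyi}
Fix $\lambda>1$ and $\Delta\ge1$. Let $f(t)=t^\lambda-\lambda t+\lambda-1$ and $D_i=e^{(\lambda-1)i\Delta}-1$. The constraints say that each $i$-dimensional marginal has R\'enyi divergence of order $\lambda$ at most $i\Delta$. Products of laws with R\'enyi divergence $\Delta$ qualify, and so do many strongly dependent laws.
\end{example}

Let $X_1,\dots,X_n\sim\mu$ be independent, with $n\ge k$. A \emph{selection rule} is a random element $\jstar$ of $[n]_k$. It may depend on the sample, on $(\nu,\mu)$ and on extra randomness. Put
\[
 \err_n(\nu,\mu)=\inf_{\jstar}\tv(P_{X_{\jstar}},\nu),\qquad
 \err_n^\ast=\sup_{(\nu,\mu)\in\cP(f,\bD)}\err_n(\nu,\mu).
\]
The infimum is attained, by Lemma \ref{lem:duality} below.
\begin{quote}
\textbf{Question:} Given $f$, $\bD$ and $\epsilon$, what is the least $n\ge k$ with $\err_n^\ast\le\epsilon$?
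\end{quote}
We call this number $n^\ast(\epsilon)$. To state the answer, we let the parameter $K$ in \eqref{eq:informal} vary across dyadic scales.

\begin{definition}\label{def:lp}
For $\bK=(K_0,\dots,K_L)\in[1,\infty)^{L+1}$, let $\Lambda(\bK)$ be the maximum of $\sum_jp_j$ over all $p\in[0,1]^k$ such that $\sum_jp_j\le1$ and
\begin{equation}\label{eq:lp}
 \sum_{j\le i}\frac{\binom ij}{\binom kj}\,\phi\big(K_{\ell(j)}^{\,j}\big)\,p_j\le D_i\qquad(1\le i\le k).
\end{equation}
When every entry of $\bK$ equals $K$ we write $\Lambda(K)$. Finally, set $\kappa(\epsilon)=\inf\{K\ge1:\Lambda(K)\le\epsilon\}$.
\end{definition}

The function $\Lambda$ is nonincreasing in each argument. The constraint $i=k$ gives $\Lambda(K)\le D_k/\phi(K)$ whenever $\phi(K)>0$, so $\kappa(\epsilon)$ is finite for every $\epsilon>0$.

\section{Sample Complexity of Selecting a Tuple}\label{sec:main}

This section states the main results and outlines the arguments. Complete proofs are in Appendix \ref{app:main}. We start with what can be achieved.

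\begin{theorem}[Upper Bound]\label{thm:upper}
Let $0<\epsilon<1$. Suppose that $\Lambda(\bK)\le\epsilon$, and that the scalar $K'\ge1$ satisfies $\Lambda(K')\le1/2$. If
\[
 n\ge 69\,k\Big(\sum_{\ell=0}^LK_\ell+K'\log\frac1\epsilon\Big),
\]
then every $(\nu,\mu)\in\cP(f,\bD)$ admits a selection rule with $\tv(P_{X_{\jstar}},\nu)\le\epsilon$.
\end{theorem}

\begin{example}[One Point]
For $k=1$ and $D_1=D>0$, the theorem gives $n^\ast(\epsilon)\lesssim\phi^{-1}(D/\epsilon)+\phi^{-1}(2D)\log(1/\epsilon)$. This recovers \eqref{eq:bp} up to a constant, with the logarithm moved to an additive term. This case can also be derived from known exact one-point formulas (see Appendix \ref{app:related}). Our contribution concerns $k\ge2$.
\end{example}

The proof passes through a bound for individual pairs. A single selected point has density at most $n$ with respect to $\mu$. For a selected tuple there is one such restriction at every order.

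\begin{definition}\label{def:spread}
For a finite measure $\sigma$ on $\cX^k$ and $j\in[k]$, define a measure on $\cX^j$ by
\[
 \sigma^{(j)}(B)=\sum_{a\in[k]_j}\sigma\{x:x_a\in B\}.
\]
Given $\bM\in[1,\infty)^{L+1}$, call $\sigma$ \emph{$\bM$-spread} if $\sigma^{(j)}\le M_{\ell(j)}^{\,j}\,\mu^j$ for all $j\in[k]$. Set
\[
 \cE_{\bM}(\nu\|\mu)=\inf\{1-\sigma(\cX^k):\ \sigma\le\nu,\ \sigma\text{ is $\bM$-spread}\}.
\]
A scalar $M$ again stands for the constant vector.
\end{definition}

For $k=1$ this is the familiar divergence $\cE_M(\nu\|\mu)=\int(d\nu/d\mu-M)_+\,d\mu$ when $\nu\ll\mu$.

\begin{theorem}[Individual Pairs]\label{thm:pair}
Let $\mu$ and $\nu$ be arbitrary.
\begin{enumerate}
\item[(a)] For all $n\ge k$, we have $\err_n(\nu,\mu)\ge\cE_n(\nu\|\mu)$.
\item[(b)] Let $0<\delta<1$, and let the scalar $M'\ge1$ satisfy $\cE_{M'}(\nu\|\mu)\le1/2$. If
\[
 n\ge k+68\Big(\sum_{\ell=0}^L M_\ell+M'\log\frac1\delta\Big),
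\]
then $\err_n(\nu,\mu)\le\max\{\cE_{\bM}(\nu\|\mu),\delta\}$.
\end{enumerate}
\end{theorem}

In particular, let $M(\epsilon)=\inf\{M\ge k:\cE_M(\nu\|\mu)\le\epsilon\}$. The sample complexity of the pair $(\nu,\mu)$ is at least $M(\epsilon)$, and at most a constant times $M(\epsilon)\log(2k)+M(1/2)\log(1/\epsilon)$.

\begin{proof}[Outline of the upper bounds]
By duality, it suffices to show that the sample contains a tuple from each set $E\subset\cX^k$ with probability at least $\nu(E)-\epsilon$. We reveal the sample in $L+1$ batches. For most of the spread part of $\nu$, each batch halves the number of points that still have to be supplied. The mass on which this fails is small \emph{relative to} the probability of containing a tuple from $E$. This is why no factor $\log(1/\epsilon)$ multiplies the main term.

To obtain Theorem \ref{thm:upper}, we peel from $\nu$ the parts on which some marginal density is too large. The peeled masses, grouped by order, satisfy \eqref{eq:lp} with no loss.
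\end{proof}

The converse says that every feasible point of the program is nearly realized by some target.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\ge k$ and $0<\gamma<1/2$. Suppose that $K\ge 3n/(\gamma k)$ and $\phi(K)>3f(\gamma)/\gamma$. Then there is a pair $(\nu,\mu)\in\cP(f,\bD)$ on a finite set such that
\[
 \err_n(\nu,\mu)\ge(1-2\gamma)\,\Lambda(K).
\]
\end{theorem}

\begin{proof}[Outline]
An obstruction of order $j$ should be invisible to every marginal that misses one of its $j$ coordinates. We take $\mu$ uniform on a large set and draw a sparse random hypergraph on it, with edges of all sizes up to $k$. The target contains an edge of size $j$ with probability about $p_j$, while the sample is much less likely to contain one. We never plant two edges in the same tuple. This caps the density and lets $f$ grow arbitrarily fast. A final small correction makes the constraints with $D_i=0$ hold exactly.
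\end{proof}

Together, the two bounds answer the question of Section \ref{sec:setup}.

\begin{corollary}\label{cor:summary}
For every $k$, every profile and every $0<\epsilon\le1/4$,
\[
 k\,\kappa(2\epsilon)\ \lesssim_f\ n^\ast(\epsilon)\ \lesssim\ k\,\kappa(\epsilon)\log(2k)+k\,\kappa(1/2)\log\frac1\epsilon .
\]
\end{corollary}

The logarithms cannot be dropped from Theorem \ref{thm:pair}, nor from any minimax upper bound that is uniform in $f$.

\begin{proposition}\label{prop:log}
Let $k\ge1$, $K\ge2$ and $0<\epsilon\le1/4$. There are $f$, $\bD$ and $(\nu,\mu)\in\cP(f,\bD)$ with $\kappa(\epsilon)\le2eK$ and $\cE_{kK}(\nu\|\mu)=0$, such that $\err_n(\nu,\mu)\le\epsilon$ forces $n\ge\frac13kK\log(k/\epsilon)$.
\end{proposition}

\section{Sharp Rates for Specific Classes}\label{sec:rates}

For many natural classes one scale dominates the sum in Theorem \ref{thm:upper}, and the multiplicative logarithm disappears. The proofs for this section are in Appendix \ref{app:rates}.

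\begin{corollary}[Limited Independence]\label{cor:limited}
In Example \ref{ex:limited}, put $R(\epsilon)=\big(\phi^{-1}(D/\epsilon)\big)^{1/r}$. For $0<\epsilon\le1/4$,
\[
 k\,R(2\epsilon)\ \lesssim_f\ n^\ast(\epsilon)\ \lesssim\ k\Big(R(\epsilon)+\log k+R(1/2)\log\frac1\epsilon\Big).
\]
\end{corollary}

Selecting whole blocks gives a bound of order $kR(\epsilon)^r$. So for couplings, recombining the samples replaces the cost per output by its square root, and each further order of independence gives a higher root.

\begin{corollary}[R\'enyi Divergence]\label{cor:renyi}
In Example \ref{ex:renyi}, for all $k\ge1$, $\Delta\ge1$ and $0<\epsilon\le1/4$,
\[
 n^\ast(\epsilon)\ \asymp_\lambda\ k\,e^{\Delta}\Big(\frac k\epsilon\Big)^{1/(\lambda-1)}.
\]
\end{corollary}

For the same class, \eqref{eq:bp} gives $ke^{k\Delta}\epsilon^{-1/(\lambda-1)}$ up to a logarithm. For KL divergence, our two bounds agree even in the leading constant.

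\begin{corollary}[KL Divergence]\label{cor:kl}
Let $f(t)=t\log t-t+1$, and fix $k$ and a profile with $D_k>0$. Then
\[
 \lim_{n\to\infty}\err_n^\ast\cdot\log n
 =\max\Big\{\sum_{j=1}^kp_j:\ p\ge0,\ \ \sum_{j\le i}\frac{\binom ij}{\binom kj}\,j\,p_j\le D_i\ \text{ for all }i\le k\Big\}.
\]
In Example \ref{ex:limited} the limit is $D/r$.
\end{corollary}

For $\chi^2$ divergence, a separate second-moment argument removes the factor $\log(2k)$ for every profile.

\begin{proposition}[$\chi^2$ Divergence]\label{prop:chi}
If $f(t)=(t-1)^2$, then for every $k$, every profile and every $0<\epsilon\le1/4$,
\[
 k\,\kappa(2\epsilon)\ \lesssim\ n^\ast(\epsilon)\ \lesssim\ k\,\kappa(\epsilon)+k\,\kappa(1/2)\log(1/\epsilon).
\]
\end{proposition}

We do not know whether Proposition \ref{prop:chi} extends to every fixed R\'enyi order. Also, our selection rules come from a minimax argument and use full knowledge of $(\nu,\mu)$. The results bound the number of samples, and we make no claim about running time.

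\appendix

\section{Related Work}\label{app:related}

\paragraph{Selecting One Point}
\citet{FW} improved \eqref{eq:bp} to $\log\big(\frac1{(1-\gamma)\epsilon}\big)(f')^{-1}\big(\frac{D}{\gamma\epsilon}\big)$ for any $\gamma\in(0,1)$. \citet{BS} treated unnormalized density ratios. \citet{SPJ} matched the best fixed-threshold guarantee without tuning. Both they and \citet{KYR} found the exact minimax error under a bounded ratio. In speculative decoding, the optimal error for a given pair was cast as a transport problem by \citet{Sun} and expressed as an optimization over sets by \citet{Hu}; see also \citet{Bullo}. The exact formula is the case $k=1$ of Lemma \ref{lem:duality}, where the probability of hitting a set has a closed form. For tuples, estimating that probability is the main difficulty.

\paragraph{Mutual Covering}
Finding a jointly typical tuple in independent codebooks is the subject of the multivariate covering lemma, which has one condition for each subset of coordinates \citep{EK}. \citet{LYV} proved sharp one-shot covering bounds. They used Hall's theorem to connect these bounds with the simulation of a joint law by selection, and derived exact error exponents. Lemma \ref{lem:duality} is the same duality, which goes back to \citet{Str} and \citet{Art}. Our question differs in asking for the minimax error under divergence constraints, uniformly in $k$. Averaging over recombined coordinates, as we do for Proposition \ref{prop:chi}, is the product-form estimator studied by \citet{KCJ}.

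\paragraph{Spread Measures and Thresholds}
Spread measures appear in \citet{Tal}. Building on \citet{ALWZ}, \citet{FKNP} showed that they determine thresholds up to a logarithm. Lemmas \ref{lem:round} and \ref{lem:hit} adapt this theory to our setting. The minimal-fragment argument is that of \citet{PP}, and retrying unsuccessful rounds follows \citet{Bell}. Using the spread at several scales to avoid the logarithm is an idea of \citet{KNP} and \citet{Spiro}. The peeling in Lemma \ref{lem:peel} is related to density-restoring partitions \citep{GPW} and spread approximations \citep{KZ}. To our knowledge, the program \eqref{eq:lp}, the construction that realizes it, and the resulting minimax rates for $k\ge2$ are new.

\section{Proofs from Section \ref{sec:main}}\label{app:main}

\subsection{Upper Bounds}

For measurable $E\subset\cX^k$, say that the sample \emph{hits} $E$ if $X_a\in E$ for some $a\in[n]_k$. Let $h_n(E)$ be the probability of this event. It is nondecreasing in $n$.

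\begin{lemma}\label{lem:duality}
We have $\err_n(\nu,\mu)=\sup_E\{\nu(E)-h_n(E)\}$, and some selection rule attains this value.
\end{lemma}
\begin{proof}
A rule is described by the functions $\rho_a=\pp(\jstar=a\mid X_1,\dots,X_n)$, $a\in[n]_k$. These vectors form a convex, weakly compact subset of $L^2(\mu^n;\mathbb R^{[n]_k})$. For measurable $g:\cX^k\to[0,1]$, let
\[
 \Gamma(\rho,g)=\int g\,d\nu-\ee\sum_a\rho_a\,g(X_a).
\]
The error of the rule is $\sup_g\Gamma(\rho,g)$. The minimax theorem of \citet{Fan} gives $\min\sup=\sup\min$ for a bi-affine function on a product of convex sets, provided the first set is compact Hausdorff and the function is continuous in the first argument. It therefore applies to $\Gamma$. For fixed $g$,
\[
 \min_\rho\Gamma(\rho,g)=\int g\,d\nu-\ee\max_ag(X_a)=\int_0^1\big[\nu(\{g>s\})-h_n(\{g>s\})\big]\,ds .
\]
So the supremum over $g$ equals the supremum over indicators.
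\end{proof}

To bound $h_n$ from below we need some terminology. A \emph{list} is a finite, possibly empty, tuple of points of $\cX$. A \emph{sublist} is obtained by keeping some of its positions, and $A\sqcup W$ denotes concatenation. A \emph{family} $\cH$ is a set of lists that is closed under reordering and is measurable in each length. A list \emph{contains a member of} $\cH$ if one of its sublists lies in $\cH$. Let $\up\cH$ be the set of $x\in\cX^k$ that contain a member of $\cH$. Put
\[
 \eta_\ell=\frac14\sum_{j=2^\ell}^{2^{\ell+1}-1}4^{-j},\qquad\text{so that}\qquad\sum_{\ell\ge0}\eta_\ell=\frac1{12}.
\]
The next lemma describes the effect of one batch of samples.

\begin{lemma}\label{lem:round}
Let $\sigma$ be $\bM$-spread, let $0\le\ell\le L$, and put $m_\ell=\lceil16M_\ell\rceil$. Let $\cH$ be a family whose members have length less than $2^{\ell+1}$. For $W\sim\mu^{m_\ell}$, let $\cH/W$ be the family of lists $A$ of length less than $2^\ell$ such that $A\sqcup W$ contains a member of $\cH$. Then
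\[
 \ee\,\sigma\big(\up\cH\setminus\up{\cH/W}\big)\le\eta_\ell\,\theta,
\]
where $\theta$ is the probability that $m_\ell+k$ independent draws from $\mu$ contain a member of $\cH$.
\end{lemma}
\begin{proof}
All events below are finite Boolean combinations of conditions on sublists, so they are jointly measurable. Call $A$ \emph{critical} for $W$ if $A\sqcup W$ contains a member of $\cH$, and every sublist of $A\sqcup W$ that lies in $\cH$ uses all positions of $A$. This property does not depend on the order of $A$.

Take $x\in\up\cH\setminus\up{\cH/W}$. Let $A$ be a shortest sublist of $x$ such that $A\sqcup W$ contains a member of $\cH$, and let $j$ be its length. Since $x\in\up\cH$, such a sublist exists and $j<2^{\ell+1}$. Since $x\notin\up{\cH/W}$, we have $j\ge2^\ell$. By minimality, $A$ is critical. Each of its $j!$ orderings is counted by $\sigma^{(j)}$, so
\begin{equation}\label{eq:critical}
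 \sigma\big(\up\cH\setminus\up{\cH/W}\big)\le\sum_{j\le k:\ \ell(j)=\ell}\frac{M_\ell^{\,j}}{j!}\;\mu^j\{A:\ A\text{ is critical for }W\}.
\end{equation}

Fix such a $j$ and draw $A\sim\mu^j$ independently of $W$. Then $Z=A\sqcup W$ consists of $m_\ell+j$ independent draws. It contains a member of $\cH$ with probability at most $\theta$. When it does, let $B(Z)$ be the set of positions common to all its sublists in $\cH$. Then $|B(Z)|\le2^{\ell+1}-1\le2j-1$, and $A$ is critical exactly when the first $j$ positions lie in $B(Z)$. By exchangeability, every set of $j$ positions has the same probability of lying in $B(Z)$. Hence
\[
 \pp(A\text{ is critical for }W)\le\theta\,\frac{\binom{2j-1}{j}}{\binom{m_\ell+j}{j}}\le\theta\,\frac{4^{j-1}\,j!}{m_\ell^{\,j}}.
\]
Take expectations in \eqref{eq:critical} and use $M_\ell/m_\ell\le1/16$. The $j$-th term is then at most $\frac14 4^{-j}\theta$.
\end{proof}

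Iterating gives one estimate for sets of small measure and another for sets of large measure.

\begin{lemma}\label{lem:hit}
Let $\sigma$ be $\bM$-spread and let $E\subset\cX^k$ be measurable. Put $m=\sum_\ell m_\ell$ and $m_\ast=\max_\ell m_\ell$, where $m_\ell=\lceil16M_\ell\rceil$.
\begin{enumerate}
\item[(a)] If $\sigma(E)\le11/12$ and $n\ge m+k$, then $h_n(E)\ge\sigma(E)$.
\item[(b)] If $\sigma(E)>1/6$, $0<\delta<1$ and $n\ge3m+4m_\ast\log(1/\delta)$, then $h_n(E)\ge1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cH_{L+1}$ consist of all reorderings of tuples in $E$. These have length $k<2^{L+1}$. Given batches $W_L,\dots,W_0$ of sizes $m_L,\dots,m_0$, use the construction of Lemma \ref{lem:round} at scale $\ell$ to define
\[
 \cH_\ell=\cH_{\ell+1}/W_\ell,\qquad \Delta_\ell=\sigma\big(\up{\cH_{\ell+1}}\setminus\up{\cH_\ell}\big).
\]
Downward induction on $\ell$ shows that
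\begin{equation}\label{eq:lift}
 \text{if $A$ contains a member of $\cH_\ell$, then $A\sqcup W_\ell\sqcup\dots\sqcup W_L$ hits $E$.}
\end{equation}
The only possible member of $\cH_0$ is the empty list. So if the batches together miss $E$, then $\cH_0$ has no members and $\up{\cH_0}=\emptyset$. Since $E\subset\up{\cH_{L+1}}$, it follows that
\begin{equation}\label{eq:miss}
 \sigma(E)\cdot\I[W_0\sqcup\dots\sqcup W_L\text{ misses }E]\le\sum_{\ell=0}^L\Delta_\ell .
\end{equation}

For (a), draw the batches independently and write $h=h_n(E)$. Apply Lemma \ref{lem:round} to $\cH_{\ell+1}$, conditionally on $W_{\ell+1},\dots,W_L$. By \eqref{eq:lift} and $n\ge m+k$, the expectation of the resulting $\theta$ is at most $h$. Thus $\ee\Delta_\ell\le\eta_\ell h$, and \eqref{eq:miss} yields $\sigma(E)(1-h)\le h/12$. Rearranging gives $\sigma(E)\le h\,(\sigma(E)+1/12)\le h$.

For (b), read batches consecutively from an infinite i.i.d.\ sequence. For $\ell=L,\dots,0$ in turn, try fresh batches of size $m_\ell$ until one gives $\Delta_\ell\le2\eta_\ell$, and call that batch $W_\ell$. By Lemma \ref{lem:round} and Markov's inequality, each attempt succeeds with conditional probability at least $1/2$. At the end, $\sum_\ell\Delta_\ell\le1/6<\sigma(E)$, so by \eqref{eq:miss} the points read so far hit $E$.

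Let $G_\ell$ be the number of attempts at scale $\ell$, and let $T=\sum_\ell m_\ell G_\ell$ be the number of points read. Conditionally on the earlier scales, $\ee(4/3)^{G_\ell}\le\sum_{g\ge1}(2/3)^g=2$. Jensen's inequality then bounds the conditional expectation of $(4/3)^{m_\ell G_\ell/m_\ast}$ by $2^{m_\ell/m_\ast}$. Therefore
\[
 1-h_n(E)\le\pp(T>n)\le2^{m/m_\ast}(3/4)^{n/m_\ast}\le\delta,
\]
because $(3/4)^3<1/2$ and $(3/4)^4<1/e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
For (a), let $P$ be the law of $X_{\jstar}$. The selected indices are distinct, so for measurable $B\subset\cX^j$,
\[
 P^{(j)}(B)\le\ee\,\#\{b\in[n]_j:X_b\in B\}\le n^j\mu^j(B).
\]
Hence $P\wedge\nu$ is an $n$-spread measure below $\nu$. Its mass is $1-\tv(P,\nu)$, which proves (a).

For (b), let $\sigma\le\nu$ be any $\bM$-spread measure. Choose an $M'$-spread measure $\sigma'\le\nu$ of mass at least $3/4$. Fix $E$, and note that $\lceil16M\rceil\le17M$ for $M\ge1$.

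If $\sigma(E)\le11/12$, then Lemma \ref{lem:hit}(a) gives
\[
 \nu(E)-h_n(E)\le\nu(E)-\sigma(E)\le1-\sigma(\cX^k).
\]
If $\sigma(E)>11/12$, then $(\sigma\wedge\sigma')(E)\ge\sigma(E)-(\nu-\sigma')(E)>1/6$. The measure $\sigma\wedge\sigma'$ is spread with parameters $(M_\ell\wedge M')_\ell$, and for these $m\le17\sum_\ell M_\ell$ and $m_\ast\le17M'$. Lemma \ref{lem:hit}(b) then gives $\nu(E)-h_n(E)\le\delta$.

By Lemma \ref{lem:duality}, $\err_n(\nu,\mu)\le\max\{1-\sigma(\cX^k),\delta\}$. Now take the infimum over $\sigma$.
\end{proof}

It remains to connect spread measures with divergences. This is where the linear program arises.

\begin{lemma}\label{lem:peel}
If $(\nu,\mu)\in\cP(f,\bD)$, then $\cE_{k\bK}(\nu\|\mu)\le\Lambda(\bK)$ for every $\bK\in[1,\infty)^{L+1}$.
\end{lemma}
\begin{proof}
Put $t_j=K_{\ell(j)}^{\,j}$. Since $D_k<\infty$, the density $w=d\nu/d\mu^k$ exists. Start with $u=w$ and visit each nonempty $J\subset[k]$ once, in any order. On visiting $J$, set
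\[
 v^J=u\cdot\I[u_J>t_{|J|}]
\]
and replace $u$ by $u-v^J$. The indicator depends only on $x_J$. So the marginal $(v^J)_J$ is at each point either zero or larger than $t_{|J|}$, and the new $u$ has $u_J\le t_{|J|}$. Later steps only decrease $u$. The final $u$ is therefore the density of a measure $\sigma\le\nu$ with $\sigma^{(j)}\le k^jt_j\,\mu^j$ for all $j$. In other words, $\sigma$ is $k\bK$-spread.

Let $\alpha_J=\int v^J\,d\mu^k$ and $p_j=\sum_{|J|=j}\alpha_J$. Then $\sum_jp_j=1-\sigma(\cX^k)\le1$, so it suffices to verify \eqref{eq:lp}. Fix a nonempty $I$. We have $w_I\ge\sum_{J\subset I}(v^J)_I$, and $\phi$ is nondecreasing. Thus
\begin{align*}
 D_{|I|}\ \ge\ \int w_I\,\phi(w_I)\,d\mu^I
 &\ \ge\ \sum_{\emptyset\ne J\subset I}\int(v^J)_I\,\phi\big((v^J)_I\big)\,d\mu^I\\
 &\ \ge\ \sum_{\emptyset\ne J\subset I}\int(v^J)_J\,\phi\big((v^J)_J\big)\,d\mu^J
 \ \ge\ \sum_{\emptyset\ne J\subset I}\phi(t_{|J|})\,\alpha_J .
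\end{align*}
The third inequality is Jensen's inequality for $t\mapsto t\phi(t)$. A fixed set of size $j$ lies in a fraction $\binom ij/\binom kj$ of the sets of size $i$. Averaging over $|I|=i$ gives \eqref{eq:lp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemma \ref{lem:peel} gives $\cE_{k\bK}(\nu\|\mu)\le\epsilon$ and $\cE_{kK'}(\nu\|\mu)\le1/2$. Apply Theorem \ref{thm:pair}(b) with $\bM=k\bK$, $M'=kK'$ and $\delta=\epsilon$. The extra term $k$ is absorbed because $K_0\ge1$.
\end{proof}

\subsection{Lower Bounds}

Assume the hypotheses of Theorem \ref{thm:lower}. They imply $1/K\le\gamma/3$ and $\phi(K)>0$. Let $p$ attain $\Lambda(K)$. For nonempty $J\subset[k]$ of size $j$, put
\[
 q_J=q_j=\frac{p_j}{\binom kjK^j}.
\]
A \emph{pattern} is a binary vector $\xi=(\xi_J)$ indexed by the nonempty subsets of $[k]$. Its restriction to the subsets of $I$ is $\xi^I$, and $e_J$ is the pattern whose only $1$ is at $J$.

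We use three laws on patterns. Under $Q$, the $\xi_J$ are independent with means $q_J$. The law $\pi^0$ gives mass $q_JK^{|J|}$ to each $e_J$, and the remaining mass $1-\Lambda(K)$ to the zero pattern. Finally,
\[
 \pi=\gamma Q+(1-\gamma)\pi^0.
\]
We only consider patterns in the support of $Q$. Let $g=d\pi/dQ$. For a function $G$ of the pattern, write $G^I=\ee_Q[G\mid\xi^I]$. Then $g^I$ is the likelihood ratio of $\xi^I$ under $\pi$ and $Q$.

\begin{lemma}\label{lem:pattern}
For every nonempty $I$, we have $\ee_Qf(g^I)\le(1-\gamma/3)D_{|I|}$.
\end{lemma}
\begin{proof}
In this proof, sums and products run over nonempty $J\subset I$. Put
\[
 s=\sum_Jq_JK^{|J|},\qquad S=\sum_Jq_JK^{|J|}\phi(K^{|J|}).
\]
Then $s\,\phi(K)\le S$, and $S\le D_{|I|}$ by \eqref{eq:lp}. Also $\prod_J(1-q_J)\ge1-\sum_Jq_J\ge1-s/K$.

Write $g^I=\gamma+(1-\gamma)b$, where $b$ is the likelihood ratio of $\xi^I$ under $\pi^0$ and $Q$. At the zero pattern, $b\le(1-s)/(1-s/K)\le1$. At patterns with two or more ones, $b=0$. So $g^I$ can exceed $1$ only at some $e_J$. There $b\le K^{|J|}/(1-\gamma/3)$, and hence
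\[
 g^I(e_J)\le\gamma+(1-2\gamma/3)K^{|J|}\le K^{|J|}.
\]
Since $K\ge3$, we also have
\[
 \pi(\xi^I=e_J)\le\gamma q_J+(1-\gamma)q_JK^{|J|}\le(1-2\gamma/3)\,q_JK^{|J|}.
\]
These two bounds give $\ee_Q\big[f(g^I)\I[g^I>1]\big]=\ee_\pi\phi(g^I)\le(1-2\gamma/3)S$.

On $[\gamma,1]$, convexity gives $f(t)\le f(\gamma)(1-t)/(1-\gamma)$. Therefore
\[
 \ee_Q\big[f(g^I)\I[g^I\le1]\big]\le f(\gamma)\,\ee_Q(1-b)_+=f(\gamma)\,\ee_Q(b-1)_+\le f(\gamma)\,s\le\frac\gamma3S .
\]
The last step uses $\phi(K)>3f(\gamma)/\gamma$. Adding the two parts proves the lemma.
\end{proof}

We now realize patterns as functions of tuples. Let $\mu$ be uniform on $[N]$. Form a random hypergraph $H$ by including each subset of $[N]$ of size $j\in[k]$ independently with probability $q_j$. For $x\in[N]_k$, set
\[
 \xi_J(x)=\I\big[\{x_i:i\in J\}\in H\big].
\]
For fixed $x$, the pattern $\xi(x)$ has law $Q$, and $\xi^I(x)$ depends on $x$ only through $x_I$.

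\begin{lemma}\label{lem:quasi}
Fix $I\subset[k]$, possibly empty, and a real function $G$ of the pattern. For $x_I$ with distinct entries, let $\bar G(x_I)$ be the average of $G(\xi(x))$ over all $x\in[N]_k$ that extend $x_I$. As $N\to\infty$,
\[
 \max_{x_I}\big|\bar G(x_I)-G^I(\xi^I(x_I))\big|\to0\quad\text{in probability}.
\]
\end{lemma}
\begin{proof}
The case $I=[k]$ is trivial. Otherwise we use the blocking argument of \citet{H63}. Fix $x_I$ and condition on $\xi^I(x_I)$. Given an ordering of the unused points of $[N]$, cut its initial segment into $d=\lfloor(N-k)/k\rfloor$ blocks of length $k-|I|$. Each block defines an extension of $x_I$.

For $J\not\subset I$, the set $\{x_i:i\in J\}$ meets the block of its own extension and no other block. So the $d$ values of $G$ are conditionally independent, each with mean $G^I(\xi^I(x_I))$. Averaging their empirical mean over all orderings gives $\bar G(x_I)$. Apply Hoeffding's lemma for each ordering, and then Jensen's inequality to the moment generating function. This gives
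\[
 \pp\Big(\big|\bar G(x_I)-G^I(\xi^I(x_I))\big|>t\Big)\le2\exp\Big(-\frac{d\,t^2}{2\|G\|_\infty^2}\Big).
\]
A union bound over at most $N^k$ choices of $x_I$ finishes the proof.
\end{proof}

We also need the decomposition of \citet{H48}. For $u\in L^2(\mu^k)$, put
\[
 u^{=J}=\sum_{I\subset J}(-1)^{|J\setminus I|}u_I .
\]
The function $u^{=J}$ depends only on $x_J$ and has mean zero in each of those coordinates. These functions are orthogonal, and $u_I=\sum_{J\subset I}u^{=J}$ for every $I$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\Lambda(K)=0$, take $\nu=\mu^k$. Assume that $\Lambda(K)>0$. All limits below are in probability over $H$, as $N\to\infty$ with everything else fixed.

\emph{The target.} Let $u(x)=g(\xi(x))$ for $x\in[N]_k$, and let $u(x)=1$ if $x$ has a repeated entry. If $x_I$ has a repeated entry, then $u_I(x_I)=1$. If it does not, then only an $O(k^2/N)$ fraction of its extensions have one. So Lemma \ref{lem:quasi} gives
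\begin{equation}\label{eq:marg}
 \max_{x_I\text{ with distinct entries}}\big|u_I(x_I)-g^I(\xi^I(x_I))\big|\to0 .
\end{equation}

Let $r-1$ be the largest $i$ with $D_i=0$, and let $r=1$ if there is none. Since $\phi(K)>0$, the constraints force $p_j=0$ for $j<r$. Hence $g^I\equiv1$ and $\|u_I-1\|_\infty\to0$ whenever $|I|<r$, including $I=\emptyset$. Define
\[
 w=1+\sum_{|J|\ge r}u^{=J}.
\]
The difference $u-w$ is a fixed linear combination of the functions $u_I-1$ with $|I|<r$, so $\|w-u\|_\infty\to0$. Since $\gamma\le u\le\max g$, with probability tending to one $w$ takes values in $[\gamma/2,1+\max g]$. On this event, $w$ is the density of a probability measure $\nu$ with respect to $\mu^k$.

\emph{The constraints.} For $|I|<r$ we have $w_I\equiv1$ exactly, so $\divf{\nu_I}{\mu^I}=0$. Now let $|I|\ge r$. The function $f$ is uniformly continuous on $[\gamma/2,1+\max g]$. By \eqref{eq:marg}, $\divf{\nu_I}{\mu^I}$ differs by a vanishing amount from the average of $f(g^I(\xi^I(x)))$ over $x\in[N]_k$. Apply Lemma \ref{lem:quasi} with the empty index set and $G=f\circ g^I$. It gives
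\[
 \divf{\nu_I}{\mu^I}\to\ee_Qf(g^I).
\]
This limit is finite. Since $D_{|I|}>0$, Lemma \ref{lem:pattern} shows that it is strictly less than $D_{|I|}$. Thus $(\nu,\mu)\in\cP(f,\bD)$ with probability tending to one.

\emph{The error.} Let $E=\{x\in[N]_k:\xi(x)\ne0\}$. Lemma \ref{lem:quasi} with $G=g\,\I[\xi\ne0]$ shows that
\[
 \nu(E)\to\pi(\xi\ne0)\ge(1-\gamma)\Lambda(K).
\]
If the sample hits $E$, then for some $j$ it has $j$ distinct points that form an edge of $H$. The fraction of $j$-subsets of $[N]$ that are edges tends to $q_j$. Also $\binom nj/\binom kj\le(en/k)^j$. A union bound therefore gives
\[
 h_n(E)\le\sum_{j=1}^k\binom njq_j+o(1)\le\sum_{j=1}^kp_j\Big(\frac{en}{kK}\Big)^j+o(1)\le\frac{e\gamma}{3}\Lambda(K)+o(1).
\]
Since $e<3$, some $N$ and some realization of $H$ satisfy all the constraints and have $\nu(E)-h_n(E)\ge(1-2\gamma)\Lambda(K)$. Lemma \ref{lem:duality} completes the proof.
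\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:summary}]
For the upper bound, use Theorem \ref{thm:upper} with $K_\ell=2\kappa(\epsilon)$ for all $\ell$ and $K'=2\kappa(1/2)$.

For the lower bound, choose $C_f$ with $\phi(C_f)>12f(1/4)$. Let $n=n^\ast(\epsilon)$ and $K=\max\{12,C_f\}\,n/k$. Theorem \ref{thm:lower} with $\gamma=1/4$ gives $\Lambda(K)\le2\epsilon$. Hence $\kappa(2\epsilon)\le K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
We use the coupon collector problem. On $\cX=\{0,1,\dots,k\}$, let $\mu$ give mass $1/(kK)$ to each nonzero symbol. Let $\nu$ be the law of a uniformly random ordering of $1,\dots,k$. Then $\nu^{(j)}$ gives mass $1$ to each tuple of distinct nonzero symbols and no mass elsewhere. So $\nu$ is $kK$-spread.

An $i$-dimensional marginal of $\nu$ has density at most $(kK)^i(k-i)!/k!\le(eK)^i$. Take $f(t)=(t-1)_+^\lambda$ with $\lambda>1$, and $D_i=\phi((eK)^i)$. Then $(\nu,\mu)\in\cP(f,\bD)$. For $s,t\ge1$ we have $\phi(st)\ge s^{\lambda-1}\phi(t)$. Using the constraint $i=j$ to bound each $p_j$ gives
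\[
 \Lambda(2eK)\le\sum_{j=1}^k\binom kj2^{-j(\lambda-1)},
\]
which is at most $\epsilon$ for large $\lambda$.

A given nonzero symbol is absent from the sample with probability $y=(1-\frac1{kK})^n\ge e^{-2n/(kK)}$. Two given symbols are both absent with probability at most $y^2$. By the second-moment inequality, some nonzero symbol is absent with probability at least $ky/(1+ky)$. On that event every output lies outside the support of $\nu$. So an error of at most $\epsilon\le1/4$ forces $ky\le4\epsilon/3$. This gives
\[
 n\ge\frac{kK}2\log\frac{3k}{4\epsilon}\ge\frac{kK}3\log\frac k\epsilon,
\]
where the last step uses $k/\epsilon\ge4$.
\end{proof}

\section{Proofs from Section \ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Corollary \ref{cor:limited}]
For $K>1$, using only the variable $p_r$ shows that $\Lambda(K)\ge\min\{1,D/\phi(K^r)\}$. Hence $\kappa(2\epsilon)\ge R(2\epsilon)$, and the lower bound follows from Corollary \ref{cor:summary}.

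For the upper bound, write $R=R(\epsilon)$ and $w=d\nu/d\mu^k$. Let $\sigma$ be the restriction of $\nu$ to $\{w\le R^r\}$. The discarded mass is at most $D/\phi(R^r)=\epsilon$. We have $\sigma^{(j)}\le k^j\mu^j$ for $j<r$, and $\sigma^{(j)}\le k^jR^r\mu^j$ for all $j$. If $\ell(j)=\ell(r)+1+s$ with $s\ge0$, then $j>2^sr$. So $\sigma$ is $\bM$-spread with
\[
 M_\ell=k\quad(\ell<\ell(r)),\qquad M_{\ell(r)}=kR,\qquad M_{\ell(r)+1+s}=kR^{2^{-s}}\le k(1+2^{-s}R).
\]
These parameters sum to at most $k(L+1+3R)$. The same construction at accuracy $1/2$ shows that $\cE_{kR(1/2)}(\nu\|\mu)\le1/2$. Now apply Theorem \ref{thm:pair}(b) with $\delta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:renyi}]
There is $c_\lambda>0$ such that $\phi(t)\ge c_\lambda t^{\lambda-1}$ for $t\ge2$. For a constant $A$ that is large in terms of $\lambda$, and any $0<\epsilon\le1/2$, set
\[
 K_\ell=e^\Delta\Big(\frac{Ak}{2^\ell\epsilon}\Big)^{1/(\lambda-1)}\ge2 .
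\]
For any feasible $p$, the constraint $i=j$ gives
\[
 p_j\le\frac{\binom kjD_j}{\phi(K_{\ell(j)}^{\,j})}\le\frac1{c_\lambda}\Big(\frac{ek}j\cdot\frac{2^{\ell(j)}\epsilon}{Ak}\Big)^j\le\frac1{c_\lambda}\Big(\frac{e\epsilon}A\Big)^j.
\]
So $\Lambda(\bK)\le\epsilon$ once $A$ is large. The case $\epsilon=1/2$ and monotonicity show that $K'=e^\Delta(2Ak)^{1/(\lambda-1)}$ has $\Lambda(K')\le1/2$. The $K_\ell$ decay geometrically, so $\sum_\ell K_\ell\lesssim_\lambda K_0$. Also $K'\log(1/\epsilon)\lesssim_\lambda K_0$. Theorem \ref{thm:upper} now gives the upper bound.

For the lower bound, note that $D_i\ge iD_1$ and that $\phi(K)\le K^{\lambda-1}$ for $K\ge1$. Using only $p_1$ gives $\Lambda(K)\ge\min\{1,kD_1/K^{\lambda-1}\}$. Hence $\kappa(2\epsilon)\ge(kD_1/2\epsilon)^{1/(\lambda-1)}$. Since $\Delta\ge1$, we have $D_1\ge(1-e^{1-\lambda})e^{(\lambda-1)\Delta}$, and Corollary \ref{cor:summary} finishes the proof.
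\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kl}]
Let $V$ be the value of the displayed program, so that $D_k/k\le V\le D_k$. As $K\to\infty$, we have $\phi(K^j)/\log K\to j$ for each $j$, and the constraint $\sum_jp_j\le1$ becomes inactive. Thus $\Lambda(K)\log K\to V$.

For the upper bound, fix $K'$ with $\Lambda(K')\le1/2$. Take $K=n/(140k(L+1))$ and $\epsilon=\Lambda(K)$. Since $\log(1/\epsilon)=O(\log\log n)$, Theorem \ref{thm:upper} applies for large $n$. It gives $\limsup_n\err_n^\ast\log n\le V$.

For the lower bound, apply Theorem \ref{thm:lower} with $K=3n/(\gamma k)$. It gives $\liminf_n\err_n^\ast\log n\ge(1-2\gamma)V$, and we let $\gamma\to0$.

In Example \ref{ex:limited}, the constraints force $p_j=0$ for $j<r$ and $\sum_jjp_j\le D$. So $V\le D/r$, with equality at $p_r=D/r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chi}]
The lower bound is Corollary \ref{cor:summary}. For the upper bound, take $K\ge1$ with $\Lambda(K)<1$, and put $m=\lceil K\rceil$ and $w=d\nu/d\mu^k$. Split $km$ samples into $k$ groups of size $m$. Let $Z$ be the average of $w$ over the $m^k$ tuples whose $i$-th entry comes from the $i$-th group. Then $\ee Z=1$, and orthogonality in the Hoeffding decomposition gives
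\[
 \var Z=\sum_{j=1}^kp_j,\qquad\text{where}\quad p_j=m^{-j}\sum_{|J|=j}\|w^{=J}\|_2^2 .
\]
We have $\sum_{\emptyset\ne J\subset I}\|w^{=J}\|_2^2=\chi^2(\nu_I\|\mu^I)\le D_{|I|}$ and $\phi(K^j)\le m^j$. Averaging over $|I|=i$ shows that $p$ satisfies \eqref{eq:lp}. If $\sum_jp_j$ exceeded $1$, rescaling $p$ would give $\Lambda(K)=1$. Hence $p$ is feasible and $\var Z\le\Lambda(K)$.

Fix $E$ and put $h=h_{km}(E)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
 \nu(E)\le\ee\big[Z\,\I[\text{the sample hits }E]\big]\le h+\sqrt{h\Lambda(K)}\le2h+\Lambda(K)/4 .
\end{equation}

If $\nu(E)\le1/2$, take $K=2\kappa(\epsilon)$ and put $x=(\nu(E)-\epsilon)_+$. Then \eqref{eq:chi} gives $h\ge x/2$. Four independent samples of size $km$ hit $E$ with probability at least $1-e^{-2x}$, which is at least $x$ because $x\le1/2$.

If $\nu(E)>1/2$, take $K=2\kappa(1/2)$. Then \eqref{eq:chi} gives $h\ge3/16$. So $\lceil6\log(1/\epsilon)\rceil$ independent samples of size $km$ hit $E$ with probability at least $1-\epsilon$.

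In both cases $\nu(E)-h_n(E)\le\epsilon$ once $n$ is a large universal multiple of $k\kappa(\epsilon)+k\kappa(1/2)\log(1/\epsilon)$. Lemma \ref{lem:duality} supplies the selection rule.
\end{proof}

\end{document}
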